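# DIRICHLET BOUNDARY CONTROL IN $L^2$ ON DYNAMIC MESHES: A CRITICAL TIME STEP AND A SPURIOUS SECOND CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lowest order space-time Galerkin method for box-constrained Dirichlet boundary control of the heat equation on a square is studied on quasi-uniform meshes that change in time. For tracking in $L^2$, with uniform time step $k$ and remeshing confined to a fixed set of area $O(h)$, the discrete optimal controls converge if $h^3/k\to0$. This condition is shown to be sharp within the range $h^4/k\to0$, where the state equation is approximated correctly for every smooth control. The example is a uniform grid whose nodes on one side slide back and forth, and its limit problem is determined. If $h^3/k$ has a finite positive limit, a second control appears, which acts through its tangential derivative. If $h^3/k\to\infty$, both the control cost and the control constraints disappear on that side.

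**Key words.** Dirichlet boundary control, parabolic equations, dynamic meshes, discontinuous Galerkin method, nonconvergence

**AMS subject classifications.** 49M25, 49J45, 65M12, 65M60

## 1. Introduction.

This work concerns the discretization of the problem

$$
\text{(P)}\qquad
\begin{cases}
\min & J(y,u)=\frac12\|y-z\|_Q^2+\frac\beta2\|u\|_\Sigma^2\\
\text{subject to} & \partial_ty-\Delta y=0\ \text{ in }Q,\qquad y(0)=0\ \text{ in }\Omega,\\
& y=u,\quad \varphi\le u\le\psi\ \text{ on }\Sigma,
\end{cases}
$$

where $\Omega=(0,1)^2$, $Q=(0,T)\times\Omega$, $\Sigma=(0,T)\times\partial\Omega$, and the norms are those of $L^2$. The data are $z\in L^2(Q)$, $\beta>0$, and constants $-\infty\le\varphi<0<\psi\le\infty$.

Kunisch and Vexler [7] analyzed such problems by means of very weak solutions. They proposed a discretization by a discontinuous Galerkin method in time and conforming elements in space, and supported it by the regularity of the optimal solution. They also noted that the method can be formulated with a different mesh on every time interval [7, Remark 5.2], as in [9, 12]. We ask how far this freedom extends.

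Let us recall what is known. On a fixed quasi-uniform mesh, Gong, Hinze, and Zhou [6] obtained the error bound $O(h^{1/2}+k^{1/4})$ under a coupling of $k$ with $h^2$. Liang, Gong, and Xie [8] removed the coupling. For stationary problems we refer to [2, 10, 11]. For the state equation alone, Dupont [5] showed that very frequent mesh changes can destroy convergence by artificial dissipation; see [3] for error estimates. In our setting this effect is negligible when $h^4/k\to0$. We are not aware of an a priori convergence theorem, or a counterexample, for Dirichlet control in $L^2$ on dynamic meshes.

The control problem turns out to have its own critical time step, $k\sim h^3$. We first prove convergence when

$$h^{5/2}\max(|\omega|,h)^{1/2}/k\to0,$$

where $\omega$ is a set outside of which all meshes coincide. For $|\omega|=O(h)$ the condition reads $h^3/k\to0$.

We then take the uniform square grid and displace the nodes on the side $\Gamma=(0,1)\times\{0\}$ by $\delta h$, alternately to the left and to the right. Here $\delta\in(0,\frac12]$ is fixed and may be arbitrarily small. Assume that

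$$\frac{h^4}{k}\to0,\qquad \frac{(\sqrt3-1)\,\delta}{6}\,\frac{h^3}{k}\to\gamma\in[0,\infty].\tag{1.1}$$

With $\Sigma_0=(0,T)\times\Gamma$, our main result, Theorem 5.2, gives three cases.

1. If $\gamma=0$, the discrete solutions converge to the solution of (P).
2. If $0<\gamma<\infty$, they converge to the solution of a problem with two controls $u,v$ on $\Sigma_0$, where
$$y=u+\gamma\,\partial_1v,\qquad \varphi\le u\pm v\le\psi,$$
and the control cost is $\frac\beta2(\|u\|_\Sigma^2+\|v\|_{\Sigma_0}^2)$. Asymptotically, the discrete control alternates between $u+v$ and $u-v$.
3. If $\gamma=\infty$, the discrete controls tend to zero on $\Sigma_0$. The states behave as if their values on $\Sigma_0$ could be chosen without cost and without constraints.

In all three cases the discrete state belonging to any fixed smooth control converges to the correct limit. The failure is therefore different from the one in [5]. It is produced by the optimizer, which lets the control oscillate in phase with the mesh. That fast oscillations can generate new control directions is familiar from nonlinear control theory [13]. We pass to the limit by the standard scheme of $\Gamma$-convergence [4], with oscillating test functions and an elementary form of two-scale convergence [1].

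Two questions are not settled here. For remeshing in all of $\Omega$, a gap remains between the sufficient condition $k\gg h^{5/2}$ and the counterexample at $k\sim h^3$. Moreover, the example moves nodes, so it does not apply to purely hierarchical refinement and coarsening.

Section 2 contains estimates for the discrete state equation, and section 3 the convergence theorem. The alternating meshes are analyzed in section 4 and the limit problems are derived in section 5. Section 6 gives examples, including terminal observation and a lower bound for the error.

## 2. The state equation and its discretization.

We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the inner product and norm of $L^2(D)$, and omit $D=\Omega$. Functions on $\Sigma_0$ are extended by zero to $\Sigma$. Let $\mathcal P$ be the set of $p\in C^\infty(\overline Q)$ that vanish on $\Sigma$ and at $t=T$, and put

$$\mathcal E(y,u;p)=(y,-\partial_tp-\Delta p)_Q+(u,\partial_np)_\Sigma .$$

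The very weak solution $y=Su\in L^2(Q)$ is characterized by $\mathcal E(y,u;p)=0$ for all $p\in\mathcal P$. The operator $S:L^2(\Sigma)\to L^2(Q)$ is bounded [8, Lemma 2.3], and expansion in sine series shows that $\mathcal P$ suffices for uniqueness. Thus (P) has a unique solution $(\bar y,\bar u)$.

Let $\mathcal C$ consist of the smooth functions on $[0,T]\times\partial\Omega$ that vanish near $t=0$ and near the corners. These are the controls we call smooth. Let $\mathcal C_0$ consist of those that vanish off $\Gamma$. For $w\in\mathcal C$ we have $Sw\in C^\infty(\overline Q)$, by boundary regularity and odd reflection at the corners.

Let $k=T/M$ and $t_m=mk$. For $m=1,\dots,M$ let $\mathcal T^m$ be a conforming mesh of triangles or quadrilaterals. The affine or bilinear cell maps $F_K$ are assumed to satisfy

$$|DF_K|\le Ch,\qquad |(DF_K)^{-1}|\le C/h$$

with a fixed constant. We denote by $V^m$ the continuous linear or isoparametric bilinear elements, by $V_0^m$ those with zero trace, and by $I_m$ nodal interpolation. We use the standard interpolation and inverse estimates without comment.

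A discrete control $u_{kh}$ equals the trace $U_m$ of a function in $V^m$ on each interval $(t_{m-1},t_m]$. Its state $y_{kh}=S_{kh}u_{kh}$ has the values $Y_m\in V^m$ given by $Y_0=0$ and

$$Y_m|_{\partial\Omega}=U_m,\qquad ([Y]_m,\chi)+k(\nabla Y_m,\nabla\chi)=0\quad\text{for all }\chi\in V_0^m,\tag{2.1}$$

where $[Y]_m=Y_m-Y_{m-1}$. This is the scheme of [7, section 6] on dynamic meshes. All integrals are evaluated exactly.

Constants are independent of $h$, $k$, and $m$, but may depend on the fixed smooth functions under consideration. For any sequence with $X_0=0$,

$$2\sum_{m\le n}([X]_m,X_m)=\|X_n\|^2+\sum_{m\le n}\|[X]_m\|^2.\tag{2.2}$$

The first estimate is of a known type [3, 5].

**Proposition 2.1.** *Let $w\in\mathcal C$, $y=Sw$, and $U_m=I_mw(t_m)$. Then*

$$\max_m\|Y_m-y(t_m)\|\le C\,(k+h+h^2k^{-1/2}).$$

*Proof.* Set $\eta_m=y(t_m)-I_my(t_m)$ and $X_m=Y_m-I_my(t_m)\in V^m_0$, with $\eta_0=X_0=0$. For $\chi\in V_0^m$,

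$$([X]_m,\chi)+k(\nabla X_m,\nabla\chi)=([\eta]_m,\chi)+O(k(k+h))\|\nabla\chi\|.$$

Take $\chi=X_m$, sum, and use

$$\sum_{m\le n}([\eta]_m,X_m)=(\eta_n,X_n)-\sum_{m\le n}(\eta_{m-1},[X]_m).$$

Since $\|\eta_m\|\le Ch^2$, the claim follows from (2.2) and Young's inequality. □

**Lemma 2.2.** *For every discrete control,*

$$\sum_m\|[Y]_m\|^2+\|\nabla y_{kh}\|_Q^2\le C\Big(\frac hk+\frac1h\Big)\|u_{kh}\|_\Sigma^2 .$$

*Proof.* Write $Y_m=X_m+G_m$, where $X_m$ is the $L^2$-projection of $Y_m$ onto $V_0^m$, and set $X_0=G_0=0$. Then $G_m$ is the extension of $U_m$ in $V^m$ with least $L^2$-norm. Comparison with the extension by zero nodal values gives

$$\|G_m\|+h\|\nabla G_m\|\le Ch^{1/2}\|U_m\|_{\partial\Omega}.$$

Take $\chi=X_m$ in (2.1). Since $(G_m,X_m)=(G_{m-1},X_{m-1})=0$,

$$([X]_m,X_m)+k\|\nabla X_m\|^2=(G_{m-1},[X]_m)-k(\nabla G_m,\nabla X_m).$$

Summation, (2.2), and Young's inequality give the bound for $X$. It holds for $G$ by the preceding estimate. □

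## 3. The optimal control problem and a condition for convergence.

The discrete problem is to minimize $J(S_{kh}u_{kh},u_{kh})$ over the discrete controls with $\varphi\le u_{kh}\le\psi$. Its unique solution is denoted by $(\bar y_{kh},\bar u_{kh})$. Comparison with the zero control shows that

$$\|\bar y_{kh}\|_Q+\|\bar u_{kh}\|_\Sigma\le C.\tag{3.1}$$

All limits below refer to sequences of discretizations with $h,k\to0$.

**Theorem 3.1.** *Suppose that $\mathcal T^1,\dots,\mathcal T^M$ have the same cells outside a set $\omega$, which may depend on the discretization. Put $\alpha=\max(|\omega|,h)$. If $h^{5/2}\alpha^{1/2}/k\to0$, then $\bar y_{kh}\to\bar y$ in $L^2(Q)$ and $\bar u_{kh}\to\bar u$ in $L^2(\Sigma)$.*

*Proof.* The hypothesis implies $h^3/k\to0$. Let $p\in\mathcal P$ and $p_m=p(t_m)$. For any solution of (2.1), summation by parts and Green's formula give

$$
\begin{aligned}
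\sum_m\big\{([Y]_m,p_{m-1})+k(\nabla Y_m,\nabla p_{m-1})\big\}
&=\sum_m\big\{(Y_m,p_{m-1}-p_m)+k(\nabla Y_m,\nabla p_{m-1})\big\}\\
&=\mathcal E(y_{kh},u_{kh};p)+O(k)(\|y_{kh}\|_Q+\|u_{kh}\|_\Sigma).
\end{aligned}\tag{3.2}
$$

By (2.1), we may replace $p_{m-1}$ on the left by $\eta_m=p_{m-1}-I_mp_{m-1}$. For the optimal pair, Lemma 2.2 and (3.1) yield

$$\sum_m\big|([Y]_m,\eta_m)_\omega\big|+k\sum_m\big|(\nabla Y_m,\nabla\eta_m)\big|\le C\Big(\frac hk+\frac1h\Big)^{1/2}\Big(h^2\sqrt{\frac\alpha k}+h\Big)\to0 .$$

Outside $\omega$ we have $|\eta_m-\eta_{m+1}|\le Ckh^2$, with $\eta_{M+1}=0$. Summation by parts therefore gives $\sum_m([Y]_m,\eta_m)_{\Omega\setminus\omega}=O(h^2)$. Hence every weak accumulation point of $(\bar y_{kh},\bar u_{kh})$ is feasible for (P).

The admissible elements of $\mathcal C$ are dense in the set of admissible controls, and nodal interpolation preserves the bounds. Proposition 2.1 thus gives

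$$\limsup J(\bar y_{kh},\bar u_{kh})\le J(\bar y,\bar u).$$

By weak lower semicontinuity and uniqueness, the discrete solutions converge weakly to $(\bar y,\bar u)$, and the values of $J$ converge. Since $J$ is a squared Hilbert space distance, the convergence is strong. □

## 4. Two alternating meshes.

Let $h=1/N$ and fix $\delta\in(0,\frac12]$. For $s=\pm1$, let $\mathcal T^{s}$ be the quadrilateral mesh obtained from the grid with nodes $(ih,jh)$ by moving $(ih,0)$ to $((i-s\delta)h,0)$ for $1\le i\le N-1$. Its interpolation operator is denoted by $I^s$. From now on, step $m$ uses the mesh with sign $s_m=(-1)^m$. We set

$$\sigma(t)=s_m\ \text{ on }(t_{m-1},t_m],\qquad \vartheta=\frac{h^3}{k},\qquad c=\frac{(\sqrt3-1)\delta}{6},\qquad \xi=\frac{x_2}{h}.$$

Let $\Lambda(\tau)=(1-|\tau|)_+$. For $2\le i\le N-2$ the nodal basis functions are

$$B^s_{ij}(x)=\Lambda\big(x_1/h-i+s\delta(1-\xi)_+\big)\,\Lambda(\xi-j).\tag{4.1}$$

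In particular,

$$\int B^s_{ij}\,dx_1=h\Lambda(\xi-j),\qquad \int(x_1-ih)B^s_{ij}\,dx_1=-s\delta h^2(1-\xi)_+\Lambda(\xi-j).\tag{4.2}$$

A linear spline $e(\xi)$ with values $e_j$ at the integers belongs to both finite element spaces. For $1\le j\le N-1$, (4.2) gives

$$(e,B_{ij}^s)=\tfrac{h^2}6(e_{j-1}+4e_j+e_{j+1}),\qquad(\nabla e,\nabla B^s_{ij})=2e_j-e_{j-1}-e_{j+1}.\tag{4.3}$$

All boundary layers below vanish near $x_1=0$ and $x_1=1$. We take $h$ so small that only the basis functions (4.1) meet their supports.

### 4.1. The effect of an alternating control.

Assume that $k\le h^2/4$. By the intermediate value theorem, the equation

$$1+4\lambda+\lambda^2=3kh^{-2}(1-\lambda)^2\tag{4.4}$$

has a root $\lambda\in(\sqrt3-2,0)$. Put $c_h=\delta(1+\lambda)/6$. Then $c\le c_h\le\delta/6$, and $c_h\to c$ if $k/h^2\to0$.

Let $e$ be the spline with $e_j=\lambda^j$ for $j<N$ and $e_N=0$. For $a\in C_c^\infty(0,1)$ define two boundary layers by

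$$A^sa=I^s\big(a(x_1)e(\xi)\big),\qquad D^sa=\sum_ia\big((i-s\delta/2)h\big)B^s_{i0}.$$

The half shift in $D^s$ will cancel a first order term.

**Lemma 4.1.** *There is a number $\mu$, depending only on $\delta$, such that at every interior node*

$$
\begin{aligned}
s\big\{(A^+a+A^-a,B^s_{ij})&+k(\nabla A^sa,\nabla B^s_{ij})\big\}\\
&=-c_hh^3a'(ih)\,\mathbf 1_{j=1}+O\big((h^4+kh)2^{-j}\big)\|a\|_{C^2},
\end{aligned}\tag{4.5}
$$

$$
\begin{aligned}
(D^sa-D^{-s}a,B^s_{ij})&+k(\nabla D^sa,\nabla B^s_{ij})\\
&=\mathbf 1_{j=1}\big\{-ka(ih)+\mu h^4a''(ih)+O(h^5+kh)\|a\|_{C^3}\big\}.
\end{aligned}\tag{4.6}
$$

*Proof.* Both expressions are local and linear in $a$. We move the origin to $(ih,0)$ and insert the Taylor expansion of $a$.

Consider (4.5). The constant term vanishes by (4.3) and (4.4), except for an error $O(h^2|\lambda|^N)$ at $j=N-1$. This fits into the remainder because $|\lambda|<1/3$. The nonconstant terms contribute $O(kh2^{-j})$ to the stiffness part, and the second order remainder contributes $O(h^42^{-j})$ to the mass part.

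It remains to compute the mass part for $a=x_1$. By (4.1),

$$A^sx_1=x_1e(\xi)+s\delta h(\lambda-1)\xi(1-\xi)_+ ,$$

so that $A^+x_1+A^-x_1=2x_1e$. By (4.2), its product with $B_{ij}^s$ vanishes for $j\ge2$. For $j=1$ it equals

$$-2s\delta h^3\int_0^1(1-\xi+\lambda\xi)\,\xi(1-\xi)\,d\xi=-s\,c_hh^3 .$$

This proves (4.5).

In (4.6) only $j=1$ contributes. For $a=1$ both layers equal $(1-\xi)_+$, and (4.3) gives $-k$. The nonconstant terms contribute $O(kh)$ to the stiffness part. For $a=x_1$,

$$D^sx_1-D^{-s}x_1=2s\delta h(1-\xi)_+(\tfrac12-\xi).$$

This is orthogonal to $B^s_{i1}$, since $\int_0^1\xi(1-\xi)(\frac12-\xi)\,d\xi=0$. For $a=x_1^2/2$ the mass part is $\mu h^4$ by scaling. The reflection $x_1\mapsto-x_1$ exchanges the two meshes and preserves $a$, so $\mu$ does not depend on $s$. The third order remainder contributes $O(h^5)$. □

The next result shows that an alternating control of amplitude $g/(c_h\vartheta)$ has the effect of the boundary value $\partial_1g$.

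**Proposition 4.2.** *Let $h^4\le k\le h^2/4$ and $g\in\mathcal C_0$. There is a discrete control $d_{kh}$, which vanishes at every step with $g(t_m)=0$, such that*

$$\Big\|d_{kh}-\frac{\sigma g}{c_h\vartheta}\Big\|_{L^\infty(\Sigma)}\le Ch,\tag{4.7}$$

$$\max_m\big\|(S_{kh}d_{kh})(t_m)-(S\partial_1g)(t_m)\big\|\le C\big(h^{1/2}(1+\vartheta^{-1})+h^2k^{-1/2}\big).\tag{4.8}$$

*Proof.* With the subscript $m$ denoting evaluation at $t_m$, set

$$a=\frac{kg-\mu h^4\partial_1^2g}{c_hh^3},\qquad L_m=s_mA^{s_m}a_m-D^{s_m}\partial_1g_m .$$

Since $h^4\le k$, the function $a$ and each of its derivatives are $O(\vartheta^{-1})$. In particular, $\|L_m\|\le Ch^{1/2}(1+\vartheta^{-1})$, and $L_0=0$.

We estimate the residual $\rho_m(\chi)=([L]_m,\chi)+k(\nabla L_m,\nabla\chi)$. With $s=s_m$,

$$[L]_m=s(A^++A^-)a_m-(D^s-D^{-s})\partial_1g_m-sA^{-s}[a]_m-D^{-s}[\partial_1g]_m .$$

The last two terms contribute $O(kh^2(1+\vartheta^{-1})2^{-j})$ to $\rho_m(B^s_{ij})$. For the others, Lemma 4.1 gives the leading term

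$$\mathbf 1_{j=1}\big(-c_hh^3\partial_1a+k\partial_1g-\mu h^4\partial_1^3g\big),$$

which vanishes by the choice of $a$. Using $h^4/\vartheta=kh$ and $h^5\le kh$ in the remainders, we obtain

$$|\rho_m(B^s_{ij})|\le Ckh(1+\vartheta^{-1})2^{-j}.$$

For $\chi\in V^m_0$, write each nodal value $\chi_{ij}$ as a sum of differences along its column. This gives

$$\sum_{i,j}2^{-j}|\chi_{ij}|\le C\sum_i\Big(\sum_j|\chi_{ij}-\chi_{i,j-1}|^2\Big)^{1/2}\le Ch^{-1/2}\|\nabla\chi\| .$$

Consequently $|\rho_m(\chi)|\le Ckh^{1/2}(1+\vartheta^{-1})\|\nabla\chi\|$.

Let $\tilde Y_m$ solve (2.1) with the control $L_m|_{\partial\Omega}$. Test the equation for $\tilde Y_m-L_m\in V_0^m$ with this difference and use (2.2). Together with the bound for $L_m$, this yields

$$\max_m\|\tilde Y_m\|\le Ch^{1/2}(1+\vartheta^{-1}).$$

Now define $d_{kh}$ at step $m$ as $I_m\partial_1g_m+L_m|_{\partial\Omega}$. Linearity and Proposition 2.1 give (4.8). On the boundary, $I_m\partial_1g_m-D^{s_m}\partial_1g_m=O(h)$ and $a=g/(c_h\vartheta)+O(h)$. The space-time interpolation error of $a$ is $O((h^2+k)/\vartheta)=O(h)$. This proves (4.7). □

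### 4.2. The equation satisfied by all discrete states.

**Proposition 4.3.** *Let $p\in\mathcal P$ vanish near the two endpoints of $\Gamma$. Every solution of (2.1) satisfies*

$$\big|\mathcal E(y_{kh},u_{kh};p)+c\vartheta\,(\sigma u_{kh},\partial_1\partial_2p)_{\Sigma_0}\big|\le C(1+\vartheta)(h^{1/2}+k)\big(\|y_{kh}\|_Q+\|u_{kh}\|_\Sigma\big).$$

*If $p$ vanishes near $\overline\Gamma$, the factor $1+\vartheta$ can be omitted.*

*Proof.* Put $q(t,x_1)=\partial_1\partial_2p(t,x_1,0)$ and $\lambda_0=\sqrt3-2$. Let $\zeta$ be the linear spline on $[0,\infty)$ with $\zeta_0=0$ and $\zeta_j=\frac\delta2\lambda_0^j$ for $j\ge1$, and set

$$r(\xi)=\delta\xi(1-\xi)_++\zeta(\xi).$$

From $1+4\lambda_0+\lambda_0^2=0$ we find

$$\int_0^\infty r\,\Lambda(\xi-j)\,d\xi=0\quad(j\ge1),\qquad\int_0^\infty r\,\Lambda(\xi)\,d\xi=\frac{\delta(1+\lambda_0)}{12}=\frac c2 .\tag{4.9}$$

Let $\tilde\zeta$ be obtained from $\zeta$ by setting its value at $N$ to zero. We test (2.1) with

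$$P_m=I^{s_m}\big(p_{m-1}+s_mh^2q_{m-1}\tilde\zeta(\xi)\big)\in V_0^m .$$

Since $P_{M+1}=0$, summation by parts gives

$$\sum_m\big\{(Y_m,P_m-P_{m+1})+k(\nabla Y_m,\nabla P_m)\big\}=0.\tag{4.10}$$

*The mass term.* We have $P_m-P_{m+1}=p_{m-1}-p_m+O(kh^2)+s_mR_m$, where

$$R_m=I^+p_m-I^-p_m+h^2(I^++I^-)(q_m\tilde\zeta).$$

The interpolants of $p_m$ coincide for $\xi\ge1$. For $\xi<1$, (4.1) gives

$$I^sp_m=\xi\,\hat p\big(x_1+s\delta h(1-\xi)\big),$$

where $\hat p$ is the piecewise linear interpolant of $p_m(\cdot,h)$. Since $\hat p'=hq_m+O(h^2)$, it follows that

$$R_m=2h^2q_m(x_1)r(\xi)+O(h^32^{-\xi}).$$

By (4.2) and (4.9),

$$(B^s_{ij},R_m)=ch^4q_m(ih)\mathbf 1_{j=0}+O(h^52^{-j}).$$

The exponentially small errors at $\xi=N$ are included in these remainders. We expand $Y_m$ in the nodal basis and use $\sum_{i,j}2^{-j}|Y_{m,ij}|\le Ch^{-3/2}\|Y_m\|$. The result is

$$(Y_m,R_m)=ch^3(U_m,q_m)_\Gamma+O(h^{7/2})\|Y_m\|.\tag{4.11}$$

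*The stiffness term.* On a square cell $K$, one has $(\nabla Y,\nabla(f-I^sf))_K=0$ for bilinear $Y$ and quadratic $f$. Indeed, $x_1x_2$ is reproduced. For $f=x_l^2$, the function $\partial_l(f-I^sf)$ has mean zero in $x_l$, while $\partial_lY$ does not depend on $x_l$.

Thus the square cells contribute $O(h^2)\|\nabla Y_m\|$ to $(\nabla Y_m,\nabla(p_{m-1}-I^{s_m}p_{m-1}))$. The bottom row has area $h$ and contributes $O(h^{3/2})\|\nabla Y_m\|$. The gradient of the corrector in $P_m$ has norm $O(h^{3/2})$. By the inverse estimate,

$$(\nabla Y_m,\nabla P_m)=(\nabla Y_m,\nabla p_{m-1})+O(h^{1/2})\|Y_m\|.\tag{4.12}$$

Inserting (4.11) and (4.12) into (4.10), and using (3.2) and $h^3=k\vartheta$, proves the estimate. If $p$ vanishes near $\overline\Gamma$, then $q=0$ and $R_m=0$, so no term containing $\vartheta$ occurs. □

## 5. The limit problems.

We define sets $\mathcal A_\gamma$ of triples $(y,u,v)\in L^2(Q)\times L^2(\Sigma)\times L^2(\Sigma_0)$. In all cases we require

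$$\varphi\le u\pm v\le\psi\quad\text{a.e. on }\Sigma .$$

For $0\le\gamma<\infty$ we require in addition that

$$\mathcal E(y,u;p)+\gamma(v,\partial_1\partial_2p)_{\Sigma_0}=0\quad\text{for all }p\in\mathcal P.\tag{5.1}$$

This is the very weak form of the heat equation with boundary value $u+\gamma\partial_1v$.

For $\gamma=\infty$ we require instead that $u=v=0$ on $\Sigma_0$, and that $\mathcal E(y,u;p)=0$ for those $p\in\mathcal P$ which vanish near $\overline\Gamma$. In this case no boundary condition is imposed on $y$ along $\Sigma_0$.

Each $\mathcal A_\gamma$ is nonempty, closed, and convex. Hence

$$(\mathrm P_\gamma)\qquad\min_{\mathcal A_\gamma}\ \mathcal J(y,u,v)=\tfrac12\|y-z\|_Q^2+\tfrac\beta2\big(\|u\|_\Sigma^2+\|v\|^2_{\Sigma_0}\big)$$

has a unique solution $(y_\gamma,u_\gamma,v_\gamma)$. For $\gamma=0$ it is $(\bar y,\bar u,0)$.

**Lemma 5.1.** *Let $0<\gamma\le\infty$. Consider the triples*

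$$\big(S(u+\partial_1g),\,u,\,g/\gamma\big),\qquad u\in\mathcal C,\quad g\in\mathcal C_0,\tag{5.2}$$

*for which $u\pm g/\gamma$ takes values in a compact subset of $(\varphi,\psi)$. For $\gamma=\infty$, read $g/\gamma=0$ and require $u=0$ on $\Sigma_0$. These triples form a dense subset of $\mathcal A_\gamma$.*

*Proof.* The triples belong to $\mathcal A_\gamma$ and form a convex set. Its weak and strong closures therefore coincide.

*Step 1: cutting off at the corners.* Let $g\in L^2(\Sigma_0)$ and $y\in L^2(Q)$ satisfy

$$\mathcal E(y,0;p)+(g,\partial_1\partial_2p)_{\Sigma_0}=0\quad\text{for all }p\in\mathcal P.\tag{5.3}$$

If $\partial_1g\in L^2(\Sigma_0)$, this means $y=S\partial_1g$, because $\partial_2p$ vanishes at the endpoints of $\Gamma$.

Let $y_i(t,x_2)$ be the sine coefficients of $y$, and $g_i(t)$ the cosine coefficients of $g$, with respect to $x_1$. By (5.3), $y_i$ is the very weak solution of

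$$\partial_ty_i-\partial_2^2y_i+i^2\pi^2y_i=0,\qquad y_i|_{x_2=0}=-i\pi g_i,\qquad y_i|_{x_2=1}=0,\qquad y_i|_{t=0}=0.\tag{5.4}$$

Thus $y_i(\cdot,x_2)$ is the causal convolution of $-i\pi g_i$ with a nonnegative kernel. By comparison with the stationary solution, its mass is at most $e^{-i\pi x_2}$. It follows that

$$\|S\partial_1g\|_Q^2\le C\sum_ii\,\|g_i\|^2_{(0,T)}\le C\|g\|_{\Sigma_0}\|\partial_1g\|_{\Sigma_0}.$$

Let $\chi_\varepsilon$ be a smooth cutoff on $\partial\Omega$ with values in $[0,1]$. Choose it to vanish near the corners, to equal one at distance at least $\varepsilon$ from them, and to have derivative $O(1/\varepsilon)$. For $g\in C^\infty(\overline{\Sigma_0})$, the last estimate shows that $S\partial_1((1-\chi_\varepsilon)g)$ is bounded in $L^2(Q)$. Its weak accumulation points vanish by (5.3). Hence

$$S\partial_1(\chi_\varepsilon g)\rightharpoonup S\partial_1g .\tag{5.5}$$

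*Step 2: $\gamma<\infty$.* Let $(y,u,v)\in\mathcal A_\gamma$. Then $y-Su$ satisfies (5.3) with $g=\gamma v$. On each side of the square, replace $u$ and $v$ by Fejér means of their cosine series, of the same order. Then extend them by zero to $t<0$ and convolve in time with a nonnegative mollifier supported in $(0,\infty)$.

Both operations preserve the bounds on $u\pm v$. By (5.4), they act on $y-Su$ as Fejér summation of its sine series and mollification in time. The resulting triples therefore converge strongly to $(y,u,v)$.

Next multiply $u$ and $v$ by $\chi_\varepsilon$ and use (5.5). Finally multiply the triple by a constant slightly less than one. Since $\varphi<0<\psi$, this produces triples of the required form.

*Step 3: $\gamma=\infty$.* Let $(y,u,0)\in\mathcal A_\infty$. The control $u$ can be approximated as in Step 2. It remains to approximate $y-Su$ by functions $S\partial_1g$ with $g\in\mathcal C_0$.

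Truncate the sine series of $y-Su$ in $x_1$ and mollify in time as before. Each coefficient then belongs to $C^\infty([0,T];L^2(0,1))$ and satisfies (5.4) without the condition at $x_2=0$. By the differential equation it is smooth up to $x_2=0$.

The approximating function is therefore $Sw$, where $w$ is its trace on $\Sigma_0$. This trace is smooth and vanishes near $t=0$. Apply (5.5) to $g=\int_0^{x_1}w$. □

**Theorem 5.2.** *Let the meshes alternate as in section 4, and assume (1.1). Then*

$$\|\bar y_{kh}-y_\gamma\|_Q\to0,\qquad\|\bar u_{kh}-u_\gamma-\sigma v_\gamma\|_\Sigma\to0,\qquad J(\bar y_{kh},\bar u_{kh})\to\min(\mathrm P_\gamma).$$

*Proof.* For $\gamma=0$ this is Theorem 3.1 with $\omega=(0,1)\times(0,h)$. Let $\gamma>0$. Then $k/h^2\to0$, so Proposition 4.2 eventually applies, and $c_h\vartheta\to\gamma$. Note also that $\sigma\to0$ weakly-$*$ in $L^\infty(0,T)$.

*Upper bound.* Given a triple (5.2), take the discrete control with values $I_mu(t_m)$ and add $d_{kh}$. By (4.7), the sum differs from $u+\sigma g/\gamma$ by $o(1)$ in $L^\infty(\Sigma)$. It is therefore eventually admissible, and its squared norm tends to $\|u\|_\Sigma^2+\|g/\gamma\|_{\Sigma_0}^2$.

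By Propositions 2.1 and 4.2, its state tends to $S(u+\partial_1g)$ in $L^2(Q)$. Lemma 5.1 now gives

$$\limsup J(\bar y_{kh},\bar u_{kh})\le\min(\mathrm P_\gamma).\tag{5.6}$$

*Feasibility of the limit.* By (3.1), every subsequence has a further subsequence along which

$$\bar y_{kh}\rightharpoonup y,\qquad \bar u_{kh}\rightharpoonup u,\qquad \sigma\bar u_{kh}|_{\Sigma_0}\rightharpoonup v .$$

Clearly $\varphi\le u\le\psi$. If $\psi$ is finite, passing to the limit in $(1\pm\sigma)(\bar u_{kh}-\psi)\le0$ gives $u\pm v\le\psi$ on $\Sigma_0$. The lower bound is treated in the same way.

Suppose that $\gamma<\infty$. Proposition 4.3 yields (5.1) for test functions vanishing near the endpoints of $\Gamma$. Any $p\in\mathcal P$ vanishes to second order at these corners. Cutting it off in discs of radius $\varepsilon$ therefore changes it by a function with uniformly bounded second derivatives and shrinking support. By dominated convergence, (5.1) holds for all $p\in\mathcal P$.

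If $\gamma=\infty$, we redefine $u$ and $v$ to be zero on $\Sigma_0$ and use the last assertion of Proposition 4.3. In both cases $(y,u,v)\in\mathcal A_\gamma$.

*Conclusion.* In both cases $(\bar u_{kh},u+\sigma v)_\Sigma$ and $\|u+\sigma v\|_\Sigma^2$ tend to $\|u\|_\Sigma^2+\|v\|_{\Sigma_0}^2$. Expanding the squares gives

$$J(\bar y_{kh},\bar u_{kh})=\mathcal J(y,u,v)+\tfrac12\|\bar y_{kh}-y\|_Q^2+\tfrac\beta2\|\bar u_{kh}-u-\sigma v\|_\Sigma^2+o(1).$$

By (5.6), the triple $(y,u,v)$ solves $(\mathrm P_\gamma)$ and both error terms tend to zero. Uniqueness gives convergence of the whole sequence. □

## 6. Examples.

Throughout this section the meshes alternate as in section 4.

### 6.1. Time-distributed functional.

We use the following condition on the solution of (P):

$$\bar u\not\equiv0\ \text{ on }\Sigma_0,\qquad\varphi+\varepsilon\le\bar u\le\psi-\varepsilon\ \text{ on }\Sigma_0\ \text{ for some }\varepsilon>0.\tag{6.1}$$

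It can be met for every $\beta$, $\varphi$, and $\psi$. For small $\tau>0$, take

$$p=\tau\,t(T-t)\sin\pi x_1\sin\pi x_2,\qquad \bar u=\beta^{-1}\partial_np,\qquad z=S\bar u+\partial_tp+\Delta p .$$

Then $\bar u$ is admissible and $(S\bar u-z,Sw)_Q+\beta(\bar u,w)_\Sigma=0$ for all $w$. Thus $\bar u$ is optimal and satisfies (6.1).

**Corollary 6.1.** *Assume (6.1), and (1.1) with $\gamma>0$. Then the discrete optimal values converge to a number strictly below $\min(\mathrm P)$, and $\bar u_{kh}$ does not converge to $\bar u$ in $L^2(\Sigma)$.*

*Consequently, under (6.1) and $h^4/k\to0$, the discrete optimal controls converge to $\bar u$ if and only if $h^3/k\to0$.*

*Proof.* By (6.1) and optimality, $(\bar y-z,Sw)_Q=-\beta(\bar u,w)_{\Sigma_0}$ for $w\in\mathcal C_0$. This functional is not zero. By (5.5), there is $g\in\mathcal C_0$ with

$$(\bar y-z,S\partial_1g)_Q<0.\tag{6.2}$$

Let $\gamma<\infty$. For small $\tau>0$, the triple $(\bar y+\tau S\partial_1g,\bar u,\tau g/\gamma)$ belongs to $\mathcal A_\gamma$, and by (6.2) its cost is below $J(\bar y,\bar u)$. If $\bar u_{kh}\to\bar u$, Theorem 5.2 would give $u_\gamma=\bar u$ and $v_\gamma=0$, hence $y_\gamma=\bar y$. This contradicts the strict inequality.

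Let $\gamma=\infty$. Keeping $\bar y$ and replacing $\bar u$ by zero on $\Sigma_0$ gives an element of $\mathcal A_\infty$ with smaller cost. Moreover, $\bar u_{kh}\to0\ne\bar u$ on $\Sigma_0$.

The last assertion follows by passing to subsequences and using Theorem 3.1. □

*Remark 6.1.* Let $\gamma=\infty$ and $\psi<\infty$, and take $z=Sw$ with $w\in\mathcal C_0$ and $\max w>\psi$. Then $(z,0,0)$ solves $(\mathrm P_\infty)$, so $\bar y_{kh}\to z$ and $\bar u_{kh}\to0$. The function $z$ exceeds $\psi$ on an open set, whereas every feasible state of (P) is at most $\psi$ by the maximum principle. The computed states thus converge to a function that no admissible control can approximate.

### 6.2. Terminal functional.

Let $0<T_1<T$ and $z_T\in L^2(\Omega)$. As in problem (P2) of [7], we minimize

$$\tfrac12\|y(T)-z_T\|^2+\tfrac\beta2\|u\|_\Sigma^2$$

subject to the constraints of (P) and to $u=0$ for $t>T_1$. The map $u\mapsto y(T)$ is bounded on such controls, so the optimal value is positive whenever $z_T\neq0$. In the discrete problem we require $U_m=0$ for $t_m>T_1$.

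**Corollary 6.2.** *Let $h^4/k\to0$ and $h^3/k\to\infty$. For every $z_T\in L^2(\Omega)$, every $\beta>0$, and all bounds $\varphi<0<\psi$, the discrete optimal controls tend to zero in $L^2(\Sigma)$ and their terminal states tend to $z_T$ in $L^2(\Omega)$.*

*Proof.* Let $g\in C_c^\infty((0,T_1)\times\Gamma)$. By Proposition 4.2, the control $d_{kh}$ tends to zero uniformly and is eventually admissible. Its terminal state tends to $(S\partial_1g)(T)$. It suffices to show that these limits are dense in $L^2(\Omega)$, for then the discrete optimal values tend to zero.

Let $f=\sum f_{ij}\sin i\pi x_1\sin j\pi x_2$ be orthogonal to all of them. Let $p$ solve $-\partial_tp-\Delta p=0$ with $p|_\Sigma=0$ and $p(T)=f$. Green's formula gives $\partial_1\partial_2p=0$ on $(0,T_1)\times\Gamma$. Thus, for every $i\ge1$,

$$\sum_{j\ge1}j\,f_{ij}\,e^{-\pi^2j^2(T-t)}=0\qquad\text{for }0<t<T_1 .$$

By analyticity this holds for all $t<T$. Letting $t\to-\infty$ shows successively that all $f_{ij}$ vanish. □

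### 6.3. A lower bound for the error.

The spurious control also limits the accuracy in a range where the method converges.

**Corollary 6.3.** *Consider (P) with $\varphi=-\infty$ and $\psi=\infty$, and suppose that $\bar u\not\equiv0$ on $\Sigma_0$. If $h^3/k\to0$ and $k/h^{5/2}\to0$, then*

$$\liminf\ \frac{k}{h^3}\,\|\bar u_{kh}-\bar u\|_\Sigma>0 .$$

*In particular, an error bound of order $h^{1/2}+k^{1/4}$, as known for fixed meshes [8], fails in this range.*

*Proof.* The assumptions say that $\vartheta\to0$ and $h^{1/2}/\vartheta\to0$. Take $g$ as in (6.2). By Theorem 3.1 and Proposition 4.2, $\bar y_{kh}\to\bar y$ and $S_{kh}d_{kh}\to S\partial_1g$ in $L^2(Q)$. Discrete optimality gives

$$\beta(\bar u_{kh},d_{kh})_\Sigma=-(\bar y_{kh}-z,S_{kh}d_{kh})_Q\to-(\bar y-z,S\partial_1g)_Q>0 .$$

The optimal control satisfies $\bar u\in H^{1/4}(0,T;L^2(\partial\Omega))$ [8, Theorem 3.3]. Interpolation between $L^2(0,T)$ and $H^1(0,T)$ shows that

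$$\Big|\int_0^T\sigma F\,dt\Big|\le Ck^{1/4}\|F\|_{H^{1/4}(0,T)}.$$

With $F=(\bar u,g)_\Gamma$, (4.7) yields $|(\bar u,d_{kh})_\Sigma|\le C(h+k^{1/4}/\vartheta)$. This tends to zero, since eventually $k^{1/4}\le h^{1/2}$.

Hence $(\bar u_{kh}-\bar u,d_{kh})_\Sigma$ has a positive limit. Since $\|d_{kh}\|_\Sigma\le C/\vartheta$, the claim follows from the Cauchy–Schwarz inequality. □
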